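# The maximum likelihood Bernstein copula of large order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum pseudo-likelihood estimator of the $m\times m$ Bernstein copula is studied as the order $m$ increases. For a fixed sample of size $N$, its limits are shown to be stable matchings, in the sense of Gale and Shapley, of the two margins. The estimator is proved to be consistent for every absolutely continuous copula when $m\to\infty$ and $m=o(N^2)$, so that nearly $N^4$ parameters may be fitted to $N$ observations without a penalty. This range is sharp. For every copula density bounded away from zero and infinity, including that of independence, consistency fails when $m/N^2$ tends to a small positive constant. For a Baire-typical copula density, it fails along every sequence of orders outside the range.

## 1. Introduction

Baker (2008) obtained dependent variables with prescribed marginals by selecting one order statistic from each of two independent samples. When both samples have size $m$, the selection is governed by a nonnegative $m\times m$ matrix $R=(r_{k,l})$ whose row and column sums equal $1/m$. We denote the set of these matrices by $\mathcal R_m$, put $d=m-1$, and let the indices run from $0$ to $d$. The copula $C(u,v;R)$ of the selected pair is the *Bernstein copula*, with density
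$$
c(u,v;R)=m^2\sum_{k,l}r_{k,l}\,b_k(u)b_l(v),\qquad b_k(u)=\binom dk u^k(1-u)^{d-k}.
$$

Consider $N$ independent observations with continuous marginals and copula $C$, and let $(u_i,v_i)$ be their ranks divided by $N+1$. Dou, Kuriki, Lin and Richards (2016) gave an EM algorithm for computing
$$
\widehat R\in\operatorname*{argmax}_{R\in\mathcal R_m}\ \sum_{i=1}^N\log c(u_i,v_i;R),\qquad \widehat C_m=C(\cdot,\cdot\,;\widehat R).\tag{1}
$$
Their asymptotic theory keeps the order fixed, while in their analysis of the uranium data the fit improves as the order is raised. We ask how far the order can be raised, and what the estimator becomes if it is raised indefinitely.

For the empirical Bernstein copula (Sancetta and Satchell, 2004; Janssen et al., 2012; Segers et al., 2017) the answer is simple. That estimator approaches the empirical copula, and it is consistent however fast $m$ grows. For maximum likelihood, Guan (2016) and Wang and Guan (2019) treat Bernstein mixtures of growing degree, without ranks or marginal constraints. Sieve arguments (Wong and Shen, 1995), applied by counting parameters, require $m^2=o(N)$. We have found no published result on (1) beyond that range.

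We show that the answer for (1) has two parts. First, consistency persists up to $m=o(N^2)$, with no smoothness assumption on the copula density. Second, it stops there. When $m$ reaches the order $N^2$, the width $m^{-1/2}$ of the Bernstein kernel is comparable with the spacing $1/N$ of the ranks. Neighbouring observations then compete for the mass of the margins, and those near the boundary, whose kernels are narrower, lose. As $m\to\infty$, the competition becomes the stable marriage problem of Gale and Shapley (1962).

That very steep transport costs produce stable matchings is known; see Holroyd et al. (2022) and Echenique et al. (2024). Our uniqueness argument is related to the one for the stable allocation of Hoffman et al. (2006). In the present problem the transport cost depends on its own solution, and the limiting preferences have ties on both sides.

Section 2 states the results, and Section 3 applies them to three examples. Section 4 describes what remains open. The proofs of the propositions are in the Appendix.

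## 2. The estimator when the order is large

A copula is identified with its probability measure. We write $\|\cdot\|$ for the supremum norm of distribution functions and $|A|$ for Lebesgue measure. The maximizer in (1) need not be unique, and every statement below holds simultaneously for all maximizers.

### 2.1. The case of a fixed sample

Define
$$
D(x\|u)=x\log\frac xu+(1-x)\log\frac{1-x}{1-u},\qquad 
\kappa(x,y)=\min_{1\le i\le N}\{D(x\|u_i)+D(y\|v_i)\}.
$$
We view a copula $\gamma$ as a matching of two copies of $[0,1]$, in which both members of a pair $(x,y)$ pay $\kappa(x,y)$. It is called *stable* if no $x$ and $y$ would both gain by leaving their partners for each other, that is, if
$$
\kappa(x,y)\ge\min\{\kappa(x,y'),\kappa(x',y)\}\quad\text{whenever }(x,y'),(x',y)\in\operatorname{supp}\gamma .\tag{2}
$$

**Proposition 2.1.** *Fix the sample.*

*(a) Every limit point of $\widehat C_m$ as $m\to\infty$ is stable.*

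*(b) There are functions $T$ and $S$, unique almost everywhere, such that the stable copulas are exactly the copulas concentrated on*
$$
\Gamma=\{(x,y):\kappa(x,y)=T(x)=S(y)\}.
$$
*This set meets each horizontal or vertical line in at most $2N$ points. In particular, every limit point is singular.*

### 2.2. The case in which $m=o(N^2)$

**Proposition 2.2.** *Suppose that $C$ has a density. If $m=m_N\to\infty$ and $m/N^2\to0$, then $\|\widehat C_m-C\|\to0$ in probability.*

**Remark 2.1.** The density may be unbounded, may vanish on open sets, and may have infinite entropy. The conclusion concerns the copula, and nothing is asserted about convergence of the fitted density.

### 2.3. The case in which $m$ is of order $N^2$ or larger

The next result shows that $o(N^2)$ cannot be replaced by $O(N^2)$, even for the most regular copulas.

**Proposition 2.3.** *For each $\Lambda\ge1$ there is $\tau_0>0$ with the following property. If $C$ has a density with $1/\Lambda\le c\le\Lambda$, and $m/N^2\to\tau\in(0,\tau_0)$, then*
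$$
\Pr\bigl(\|\widehat C_m-C\|\ge\tau^{1.01}/100\bigr)\to1 .
$$

To cover all larger orders at once, put $E=[\eta,2\eta]$ and $F=[\frac12,\frac12+\eta]$ for $0<\eta\le1/10$, and consider copula densities such that
$$
\int_{(E\cup F)^2}\Bigl|c-\frac1{2\eta}\Bigr|<\frac{\eta}{1000}.\tag{3}
$$

**Proposition 2.4.** *For each $\tau>0$ there is $\eta_0(\tau)>0$ such that, if (3) holds for some $\eta\le\eta_0(\tau)$, then*
$$
\Pr\bigl(\|\widehat C_m-C\|\ge\eta/100\ \text{ for all } m\ge\tau N^2\bigr)\to1 .
$$
*The same lower bound therefore holds for the limit points in Proposition 2.1.*

**Corollary 2.1.** *The set of copula densities, with the $L^1$ metric, has a dense $G_\delta$ subset for each member of which the following holds. For every sequence $(m_N)$, the estimator $\widehat C_{m_N}$ is consistent if and only if $m_N\to\infty$ and $m_N=o(N^2)$.*

The corollary is derived in Section 3.3.

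**Remark 2.2.** These results concern the maximizer (1). The EM iteration preserves zero entries, so it need not reach a maximizer when its starting matrix has empty cells.

## 3. Three illustrative examples

### 3.1. A single observation

For $N=1$ the pseudo-observation is $(\frac12,\frac12)$. The upper Fréchet–Hoeffding bound satisfies (2), so $T(x)=S(x)=2D(x\|\frac12)$ and $\Gamma$ is the union of the two diagonals. Since $b_kb_l\le(b_k^2+b_l^2)/2$, both the diagonal and the antidiagonal matrix maximize the likelihood. Hence both Fréchet–Hoeffding bounds occur as limits, and Proposition 2.1 cannot in general assert that the limiting copula is unique.

### 3.2. Independence and Baker's subfamily

Baker's subfamily mixes the independence copula, with weight $1-q$, and the diagonal or antidiagonal Bernstein copula of order $n$. Its density lies between $1-q$ and $n$. Thus Propositions 2.2 and 2.3 both apply when $0\le q<1$.

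Appendix D also locates the error. Let $\eta=\tau^{1.01}$. With probability tending to one, the fitted copula puts more than half of the mass of one of the strips $E\times[0,1]$ and $[0,1]\times E$ within $\tau^{0.02}$ of the ends of that strip. Under independence the true proportion is $2\tau^{0.02}$. The estimator therefore creates a spurious association between extreme values.

### 3.3. A Bernstein copula that is not recovered

Let $O_\tau$ be the set of copula densities satisfying (3) for some $\eta\le\eta_0(\tau)$. It is open in $L^1$, and we show that it is dense.

Given $c$, put $A=E\cup F$. Replace $c$ by $1/(2\eta)$ on $A\times A$, and by zero on $A\times A^c$ and $A^c\times A$. The two marginal deficits on $A^c$ have equal integrals. If this common value is positive, add on $A^c\times A^c$ the product of the deficits divided by it. The result is a copula density that satisfies (3) and lies within $8\eta$ of $c$.

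Bernstein densities are dense as well. Indeed, the map that sends $c$ to the Bernstein density of its $m\times m$ cell probabilities is an $L^1$ contraction, and it converges to the identity on continuous functions. After mixing with a little independence, we conclude that $O_\tau$ contains a Bernstein copula with positive density. This copula belongs to every model of sufficiently large order, yet no order $m\ge\tau N^2$ recovers it.

Finally, the Bernstein densities of a given order form a compact set, whose interior is empty by the perturbation above. By Baire's theorem, removing these sets from $\bigcap_jO_{1/j}$ leaves a dense $G_\delta$. For a density in that set, Proposition 2.4 excludes consistency when $\limsup m_N/N^2>0$. Consistency also fails when $m_N$ is constant along a subsequence, because $C$ is at a positive distance from the corresponding model. Together with Proposition 2.2, this proves Corollary 2.1.

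## 4. Discussion

As an estimator of the copula, (1) tolerates far more parameters than observations. Its eventual failure comes from the marginal constraints and from the unequal widths of the Bernstein kernels. The constants in Propositions 2.3 and 2.4 are very small and have not been optimized, so they do not measure the error at practical sample sizes.

Several questions remain. For the independence copula we have proved inconsistency only when $m/N^2$ has a small positive limit. We expect the same for larger orders, but have no proof. We have not shown that the estimator has a deterministic limit when it is inconsistent. We have also not treated singular copulas or matrices with unequal sides.

## Appendix A. Auxiliary results

Put $x_k=k/d$, and regard $R$ also as the measure with mass $r_{k,l}$ at $(x_k,x_l)$. The beta density $mb_k$ has mean square distance $O(1/m)$ from $x_k$. Chebyshev's inequality and the uniform marginals therefore give
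$$
\sup_{R,u,v}\bigl|C(u,v;R)-R([0,u]\times[0,v])\bigr|=O(m^{-1/3}).\tag{4}
$$
We use the standard relations
$$
b_k(u)=b_k(x_k)e^{-dD(x_k\|u)},\qquad \frac1m\le b_k(x_k)\le\min\Bigl\{1,\frac1{\sqrt{2\pi d\,x_k(1-x_k)}}\Bigr\},\tag{5}
$$
and $2(x-u)^2\le D(x\|u)\le(x-u)^2/\{u(1-u)\}$. The sequence $b_k(u)$ is log-concave in $k$. By the local limit theorem, $mb_k(u)$ is asymptotically equivalent to the normal density with mean $u$ and variance $u(1-u)/m$, evaluated at $x_k$. This is uniform when $u$ stays in a compact subset of $(0,1)$ and $\sqrt m\,|x_k-u|$ is bounded.

Write $f_i(R)=c(u_i,v_i;R)$, $\widehat f_i=f_i(\widehat R)$, and
$$
W(k,l)=\frac1N\sum_{i=1}^N\frac{m^2b_k(u_i)b_l(v_i)}{\widehat f_i}.
$$

**Lemma A.1.** *(a) If $R\ge0$ has row and column sums at most $1/m$, then $\sum_if_i(R)/\widehat f_i\le N$.*

*(b) We have $1/N\le\widehat f_i\le m\max_kb_k(u_i)$.*

*(c) There are $\mu_k,\lambda_l\ge0$ with $W(k,l)\le\mu_k+\lambda_l$, and with equality whenever $\widehat r_{k,l}>0$.*

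*Proof.* For $R\in\mathcal R_m$, differentiate the log-likelihood along the segment from $\widehat R$ to $R$. Any other $R$ in (a) is dominated by a member of $\mathcal R_m$. The constant matrix gives the lower bound in (b), and the column sums give the upper bound.

By (a), $\widehat R$ maximizes $\sum r_{k,l}W(k,l)$ over $\mathcal R_m$, so linear programming duality supplies the multipliers. Shift them so that $\min\mu_k=0$. Then $\lambda_l\ge0$, because $W\ge0$. ∎

On the support of $\widehat R$, the equalities in (c) are the fixed-point equations of the EM algorithm, with $\mu_k$ and $\lambda_l$ as the multipliers of the M-step.

When $m/N\to\infty$, we use the following comparison matrix. Put $s=\lfloor d/(2N+2)\rfloor-2$ and $\mathcal K(u)=\{k:|k-\lfloor du\rfloor|\le s\}$. Let $R^0$ equal $1/\{m(2s+1)\}$ on each block $\mathcal K(u_i)\times\mathcal K(v_i)$, and zero elsewhere. Distinct blocks share no row or column, so Lemma A.1(a) applies. The $i$th block has mass $(1+o(1))/N$ and lies within $1/(2N)$ of $(u_i,v_i)$ in each coordinate.

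**Lemma A.2.** *Fix $\tau\in(0,1]$, $\eta\in(0,1/10]$, $\delta>0$ and an interval $G\subset[\delta,1-\delta]$, and let $E=[\eta,2\eta]$. For all large $N$ and all $\theta=m/N^2\ge\tau$, the inequality $\widehat R(G\times E)\ge0.45\eta$ implies that at least $\eta m/4$ points $x_k\in G$ satisfy*
$$
\mu_k\le\omega:=\frac{16000\sqrt\theta}{\tau\eta\sqrt\delta}\exp\Bigl(-\frac{\theta}{2500\eta}\Bigr).
$$
*The analogous statement holds for $E\times G$ and $\lambda_l$.*

*Proof.* By Chebyshev's inequality, a set of at most $3\sqrt m$ indices carries $3/4$ of any of our binomial laws. The $\lfloor m/(4N)\rfloor$ largest probabilities therefore have sum at least $\sqrt\tau/20$. By unimodality they lie in $\mathcal K(u)$. Hence $f_i(R^0)\ge N\tau/400$, and Lemma A.1(a) gives
$$
\sum_i1/\widehat f_i\le400/\tau .
$$

Call $l$ *remote* if $x_l\in E$ and $|x_l-v_i|\ge1/(20N)$ for all $i$. The other columns in $E$ have total mass at most $\eta/10+o(1)$. For remote $l$, the formula $D(x\|v)=\int_x^v(t-x)\{t(1-t)\}^{-1}dt$ gives $D(x_l\|v_i)\ge(20N)^{-2}/(6\eta)$. By Chernoff's bound,
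$$
\sum_{l\text{ remote}}b_l(v_i)\le2e^{-\theta/(2500\eta)} .
$$
For $x_k\in G$, (5) gives $b_k(u_i)\le(m\delta)^{-1/2}$. Using the column sums, we obtain
$$
\sum_{x_k\in G,\ l\text{ remote}}\widehat r_{k,l}W(k,l)\le\frac{800\sqrt\theta}{\tau\sqrt\delta}\,e^{-\theta/(2500\eta)}=\frac{\eta\omega}{20}.
$$
The entries in this sum have total mass at least $0.3\eta$. Those with $W\le\omega$ therefore have mass at least $\eta/4$, and they occupy at least $\eta m/4$ rows. On the support of $\widehat R$ we have $\mu_k\le W(k,l)$. ∎

Let $(U_i,V_i)\sim C$ be the observations transformed by their true marginals. Let $\mathbb P_N$ be the empirical measure of the $(u_i,v_i)$.

**Lemma A.3.** *There is an absolute constant $K_0$ such that, for fixed $\zeta\in(0,1/2)$, the following holds with probability tending to one. For every $J\ge\zeta N$ and all unions $A,B$ of at most $J$ subintervals of $[0,1]$, there are sets $A^*,B^*$ with*
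$$
\tfrac12|A|-\Delta\le|A^*|\le2|A|+\Delta,\qquad \tfrac12|B|-\Delta\le|B^*|\le2|B|+\Delta,
$$
$$
\tfrac12C(A^*\times B^*)-\Delta\le\mathbb P_N(A\times B)\le2C(A^*\times B^*)+\Delta,
$$
*where $\Delta=K_0(J/N)\log(1/\zeta)$. Moreover, $A^*$ lies within $\max_i|u_i-U_i|$ of $A$, and similarly for $B^*$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $p$ and $\widehat p$ be the true and empirical probabilities of a set in a class with at most $M$ traces on any $2N$ points. Then each of $\sup(p-\widehat p)/\sqrt p$ and $\sup(\widehat p-p)/\sqrt{\widehat p}$ exceeds $t$ with probability at most $4Me^{-Nt^2/4}$. Outside these events, $p\le2\widehat p+t^2$ and $\widehat p\le2p+t^2$.

We may assume $J\le N$. For products of unions of $J$ intervals, $M\le(5/\zeta)^{4J}$. Apply the inequalities to the $(U_i,V_i)$, with $t^2$ a large multiple of $(J/N)\log(1/\zeta)$, and sum the failure probabilities over $J$.

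To form $A^*$, replace each interval of $A$ by the convex hull of those $U_i$ whose $u_i$ it contains. Then $U_i\in A^*$ exactly when $u_i\in A$, and this occurs for $N|A|+O(J)$ indices. Define $B^*$ likewise. The bounds for $A^*\times[0,1]$, $[0,1]\times B^*$ and $A^*\times B^*$ give the result. ∎

## Appendix B. Proof of Proposition 2.1

(a) By (5) and Lemma A.1(b),
$$
(Nm)^{-1}e^{-d\kappa(x_k,x_l)}\le W(k,l)\le Nm^2e^{-d\kappa(x_k,x_l)} .
$$
If $\widehat r_{k,l'}$ and $\widehat r_{k',l}$ are positive, then $W(k,l)\le\mu_k+\lambda_l\le W(k,l')+W(k',l)$. Thus the support of $\widehat R$ satisfies (2) up to an error $d^{-1}\log(2N^2m^3)$. By (4), a limit point $\gamma$ of $\widehat C_m$ is a weak limit of the measures $\widehat R$. Each point of its support is then a limit of points of their supports, and (2) follows from the continuity of $\kappa$.

(b) Stable copulas exist, by (a) and compactness. For a stable $\gamma$, let $T(x)$ and $S(y)$ be the maxima of $\kappa$ over the vertical and horizontal sections of $\operatorname{supp}\gamma$. These functions are upper semicontinuous, and (2) says that
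$$
\kappa(x,y)\ge\min\{T(x),S(y)\}\quad\text{for all }x,y.\tag{6}
$$

We first obtain a strict form of (6): for all $x$ outside a countable set, and all $y$,
$$
\kappa(x,y)<T(x)\ \Longrightarrow\ S(y)<\kappa(x,y).\tag{7}
$$
For each $i$ and each rational $t$, exclude the minimizers of $D(\cdot\|u_i)$ on $\{T>t\}$. There are at most two, by strict convexity. Suppose that $x$ is not excluded and that $\kappa(x,y)<t<T(x)$ with $t$ rational. Let $i$ attain the minimum in $\kappa(x,y)$. There is a point $\tilde x$ with $T(\tilde x)>t$ and $D(\tilde x\|u_i)<D(x\|u_i)$. Then $\kappa(\tilde x,y)<\kappa(x,y)<T(\tilde x)$, and (6) gives $S(y)\le\kappa(\tilde x,y)$. This proves (7). It also holds with the coordinates exchanged.

On $\operatorname{supp}\gamma$ the conclusion of (7) is impossible. Hence $\kappa(x,y)=T(x)=S(y)$ holds $\gamma$-almost everywhere.

Let $\gamma'$ be another stable copula, with functions $T'$ and $S'$. By (7) for $\gamma'$, it holds $\gamma$-almost everywhere that $T(x)<T'(x)$ implies $S'(y)<S(y)=T(x)$. By the exchanged form for $\gamma$, it holds $\gamma'$-almost everywhere that $S'(y)<S(y)$ implies $T(x)<T'(x)=S'(y)$. All the marginals are uniform, so for every $t$,
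$$
|\{T<T',\,T<t\}|\le|\{S'<S<t\}|\le|\{S'<S,\,S'<t\}|\le|\{T<T'<t\}| .
$$
Therefore $|\{T<t\le T'\}|=0$ for every $t$. By symmetry, $T=T'$ and $S=S'$ almost everywhere, and $\gamma'$ is concentrated on $\Gamma$.

Conversely, (6) gives (2) for any two points of $\Gamma$, and hence for any two points of its closure. Finally, if $(x,y)\in\Gamma$ then $D(y\|v_i)=T(x)-D(x\|u_i)$ for some $i$. This leaves at most $2N$ values of $y$ for each $x$, and the horizontal case is the same. ∎

## Appendix C. Proof of Proposition 2.2

We solve an unconstrained mixture problem in each of many small cells, treating the cell as a torus. Translation invariance makes the marginals of these solutions uniform on average, so that they can be assembled into a competitor to $\widehat R$.

Fix $\varepsilon\in(0,1/10)$ and a constant $L$, to be chosen large in terms of $\varepsilon$ alone. Put $h=1/\lceil\sqrt m/L\rceil$. Then $h\to0$, $h\sqrt m\to L$ and $Nh\to\infty$.

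**Step 1: cells.** Divide the square into cells $(\alpha,\beta)$ of side $h$, with centres $(\xi_\alpha,\xi_\beta)$. Let $N_{\alpha\beta}$ count the $(U_i,V_i)$ in each cell. Partition $[0,1]$ into consecutive intervals $I_\alpha$ of lengths $N_{\alpha+}/N$, and into consecutive intervals $J_\beta$ of lengths $N_{+\beta}/N$. If $(U_i,V_i)$ is in cell $(\alpha,\beta)$, then $(u_i,v_i)\in I_\alpha\times J_\beta$. Let $s_i\in[0,1]^2$ be its relative position in that rectangle.

The cell averages $c_h$ of the density converge to $c$ in $L^1$. By maximal coupling within each cell, we construct points $z_i$ that are independent and uniform on $[0,1)^2$ given the cells of all the observations, and such that $z_i$ equals the relative position of $(U_i,V_i)$ in its cell with probability $1-o(1)$.

Since $Nh\to\infty$, the law of large numbers for binomial counts shows that, for observation 1 and its cell,
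$$
|s_1-z_1|,\quad |u_1-\xi_\alpha|,\quad |v_1-\xi_\beta|,\quad \bigl||I_\alpha|/h-1\bigr|,\quad\bigl||J_\beta|/h-1\bigr|\tag{8}
$$
tend to zero in probability. So does $N_{\alpha\beta}/N_{\alpha+}$, which is $O_p\{(Nh)^{-1}+hc_h(U_1,V_1)\}$, and so does $N_{\alpha\beta}/N_{+\beta}$.

**Step 2: local maximizers.** For each cell, let $\phi$ be the centred normal density on $\mathbb R^2$ with independent coordinates and variances $\xi_\alpha(1-\xi_\alpha)/L^2$ and $\xi_\beta(1-\xi_\beta)/L^2$. Let $\psi=\sum_{j\in\mathbb Z^2}\phi(\cdot+j)$ be its periodization on $\mathbb T=\mathbb R^2/\mathbb Z^2$. We suppress the cell indices on $\phi$ and $\psi$.

In a nonempty cell, let $\nu_{\alpha\beta}$ maximize $\sum_i\log(\psi*\nu)(z_i)$ over probability measures on $\mathbb T$, the sum being over that cell. The usual gradient condition (Lindsay, 1983) gives, for every finite measure $\sigma$,
$$
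\sum_{i\text{ in }(\alpha,\beta)}\frac{(\psi*\sigma)(z_i)}{(\psi*\nu_{\alpha\beta})(z_i)}\le N_{\alpha\beta}\,\sigma(\mathbb T).\tag{9}
$$
We choose the maximizer equivariantly: subtract the $z_i$ of smallest index, apply a fixed measurable selection, and translate back. Given the cells of the observations, the $\nu_{\alpha\beta}$ are then independent, and each has Lebesgue measure as its mean.

**Step 3: the competitor.** Regard $\nu'_{\alpha\beta}=(1-\varepsilon)\nu_{\alpha\beta}+\varepsilon\,\mathrm{Leb}$ as a measure on $[0,1)^2$. Let $H_\alpha$ be the first marginal distribution function of $\sum_\beta(N_{\alpha\beta}/N_{\alpha+})\nu'_{\alpha\beta}$. Define $H'_\beta$ symmetrically.

Conditionally on the cells, $H_\alpha(t)$ has mean $t$ and variance at most $\sum_\beta(N_{\alpha\beta}/N_{\alpha+})^2$. Take $\alpha$ to be the index of observation 1. By exchangeability, the expectation of this bound equals that of $N_{\alpha\beta}/N_{\alpha+}$ at the cell of observation 1, which tends to zero. By monotonicity, the quantities
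$$
\sup_t|H_\alpha(t)-t|,\qquad\sup_t|H'_\beta(t)-t|\tag{10}
$$
at that cell tend to zero in probability.

Now choose a cell with probability $N_{\alpha\beta}/N$ and draw a point from $\nu'_{\alpha\beta}$. Apply to its coordinates the randomized probability integral transforms of $H_\alpha$ and $H'_\beta$, which move them by at most the amounts (10). Map the result affinely to $I_\alpha\times J_\beta$. The law so obtained has exactly uniform marginals. Let $\widetilde R\in\mathcal R_m$ be its matrix of probabilities on the regular $m\times m$ grid. Passing to $\widetilde R$ moves each coordinate by at most $1/m=o(h)$.

Call an observation *good* if its cell centre and $z_i$ both lie in $[\varepsilon,1-\varepsilon]^2$, and its quantities (8) and (10) are at most $\delta_N$. If $\delta_N\to0$ slowly enough, then with probability tending to one at most $9\varepsilon N$ observations are not good. We work on this event.

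**Step 4: two bounds.** Let $i$ be good, and let the position $w$ of $(x_k,x_l)$ relative to $I_\alpha\times J_\beta$ lie in $[-1,2]^2$. The local limit theorem gives, uniformly,
$$
m^2b_k(u_i)b_l(v_i)=(1+o(1))\,h^{-2}\phi(z_i-w).\tag{11}
$$
For large $L$, we have $\psi(z_i-w)-\phi(z_i-w)\le\varepsilon$ for all $w\in[0,1]^2$, because $z_i$ is at distance at least $\varepsilon$ from the boundary. Since $\psi*\mathrm{Leb}=1$, it follows that $(\phi*\nu'_{\alpha\beta})(z_i)\ge(1-\varepsilon)(\psi*\nu_{\alpha\beta})(z_i)$. Thus, for large $N$,
$$
f_i(\widetilde R)\ge(1-2\varepsilon)g_i,\qquad g_i:=\frac{N_{\alpha\beta}}{Nh^2}(\psi*\nu_{\alpha\beta})(z_i).
$$
With $t_i=\widehat f_i/g_i$, Lemma A.1(a) yields
$$
\sum_{i\text{ good}}1/t_i\le(1+3\varepsilon)N.\tag{12}
$$

To bound $\widehat f_i$ from above, define, for each cell containing a good observation,
$$
e_{\alpha\beta}=h^2\sum_{(x_k,x_l)\notin I_\alpha\times J_\beta}\widehat r_{k,l}\max_{i\text{ good in }(\alpha,\beta)}m^2b_k(u_i)b_l(v_i),
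$$
and put $e_{\alpha\beta}=0$ otherwise. For $u\in[\varepsilon/2,1-\varepsilon/2]$, (5) implies $mb_k(u)\le K_\varepsilon\sqrt m\,e^{-m(x_k-u)^2}$. To see this, use the square-root bound when $x_k\in[\varepsilon/4,1-\varepsilon/4]$, and the spare part of the exponent otherwise.

The rectangles that contain good observations are disjoint and have sides in $[h/2,2h]$. Hence $O(j^2)$ of them lie within distance $jh$ of a given point. Also, a good $(u_i,v_i)$ is at distance at least $\varepsilon h/4$ from the complement of its rectangle. Consequently, for large $L$,
$$
\sum_{\alpha,\beta}e_{\alpha\beta}\le K'_\varepsilon L^2\sum_{j\ge1}j^2\exp\bigl\{-\tfrac12L^2\max(\varepsilon/4,\,j-1)^2\bigr\}\le\varepsilon .
$$

Let $\sigma_{\alpha\beta}$ be the restriction of $\widehat R$ to $I_\alpha\times J_\beta$, in relative coordinates. By (11) and $\phi\le\psi$,
$$
\widehat f_i\le h^{-2}\bigl[\psi*\{(1+\varepsilon)\sigma_{\alpha\beta}+e_{\alpha\beta}\mathrm{Leb}\}\bigr](z_i).
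$$
Now (9) gives
$$
\frac1N\sum_{i\text{ good in }(\alpha,\beta)}t_i\le(1+\varepsilon)\widehat R(I_\alpha\times J_\beta)+e_{\alpha\beta}.\tag{13}
$$

**Step 5: conclusion.** By (12) and (13), $\sum_{\text{good}}(t_i+1/t_i-2)\le23\varepsilon N$. Since $(1-t)_+^2\le t+1/t-2$, we obtain $\sum_{\text{good}}(1-t_i)_+\le N\sqrt{23\varepsilon}$. Inserting $1\le t_i+(1-t_i)_+$ in (13) gives
$$
\sum_{\alpha,\beta}\Bigl(\frac{N_{\alpha\beta}}N-\widehat R(I_\alpha\times J_\beta)\Bigr)_+\le11\varepsilon+\sqrt{23\varepsilon}.
$$
The probability measures $\widehat R$ and $\mathbb P_N$ therefore differ by at most this amount on any union of the rectangles. The largest $|I_\alpha|$ and $|J_\beta|$ tend to zero in probability, so their distribution functions differ by at most the same amount plus $o_p(1)$. The empirical copula is consistent and $\varepsilon$ is arbitrary. In view of (4), the proposition follows. ∎

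## Appendix D. Proof of Proposition 2.3

Throughout, $\tau$ is fixed and sufficiently small in terms of $\Lambda$. Assertions hold with probability tending to one, distances are in the maximum norm, and $K$ depends only on $\Lambda$. Put
$$
\eta=\tau^{1.01},\qquad E=[\eta,2\eta],\qquad G=[\tau^{0.02},1-\tau^{0.02}],\qquad\rho=\tau^{-0.45}/N .
$$
We derive a contradiction from
$$
\widehat R(G\times E)\ge0.45\eta\quad\text{and}\quad\widehat R(E\times G)\ge0.45\eta.\tag{14}
$$
This suffices by (4), because $C$ gives each of these rectangles mass at least $(1-2\Lambda\tau^{0.02})\eta$.

By (14) and Lemma A.2, applied with $\tau/2$, there is a set $\mathcal X\subset G$ of at least $\eta m/4$ grid points with $\mu_k\le\tau^{10}$. We show that small multipliers spread from $\mathcal X$ to a much larger set, and likewise in the other coordinate, until Lemma A.1(c) is violated.

**Step 1: most observations are regular.** Let $g_i(k,l)$ be $b_k(u_i)b_l(v_i)$ divided by its maximum. Define $P_i$ by $NP_i\int g_i\,d\widehat R=1$. Then $W=\sum_iP_ig_i$ and $P_i\le m^2$. By the local limit theorem,
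$$
g_i\ge0.99\ \text{ within }2\rho\text{ of }(u_i,v_i),\quad\text{provided that }u_i,v_i\text{ are within }\rho\text{ of }G.\tag{15}
$$

Call $i$ *isolated* if no other pseudo-observation lies within $N^{-2/3}$ of $(u_i,v_i)$. Every interval of length $3N^{-2/3}$ contains more than $2N^{1/3}$ of the $U_j$, and likewise of the $V_j$. Hence two such close pseudo-observations come from observations within $3N^{-2/3}$ of each other. Since $c\le\Lambda$, the expected number of such pairs of observations is $O(N^{2/3})$. Thus all but $o(N)$ indices are isolated.

Let $Q_i$ be the open square of side $N^{-2/3}$ centred at $(u_i,v_i)$. By (5), $g_i$ is smaller than any power of $1/N$ outside $Q_i$. The squares of isolated indices are disjoint, and on each of them $W=P_ig_i+o(1)$, uniformly.

Call $i$ *regular* if it is isolated, $|P_i-1|\le0.01$, and $\widehat R$ has a support point within $\rho$ of $(u_i,v_i)$. We claim that at most $\tau^{0.85}N$ indices are not regular. Put
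$$
a_i=\Bigl(1-\frac\tau{u_i(1-u_i)}-\frac\tau{v_i(1-v_i)}\Bigr)_+,\qquad p_i=N\widehat R(Q_i).
$$
The local limit theorem gives $N\int g_i\,dR^0\ge a_i$, so Lemma A.1(a) gives $\sum_iP_ia_i\le N$. Also, $\sum_i(1-a_i)\le KN\tau\log(1/\tau)$. For isolated indices we have $\sum p_i\le N$ and $p_i\ge1/P_i-o(1)$. Summing over these indices,
$$
\sum\Bigl\{\bigl(\sqrt{P_ia_i}-1/\sqrt{P_i}\bigr)^2+(p_i-1/P_i)\Bigr\}=\sum\bigl(P_ia_i+p_i-2\sqrt{a_i}\bigr)\le KN\tau\log(1/\tau).
$$
Apart from $KN\tau\log(1/\tau)$ indices, we therefore have $a_i\ge0.999$ and $|P_i-1|\le0.01$. If such an index has no support point within $\rho$, then the local limit theorem and unimodality give $g_i\le1-\tau^{0.1}$ on the support. In that case $p_i-1/P_i\ge\tau^{0.1}/2$, which is possible for at most $KN\tau^{0.9}\log(1/\tau)$ indices. This proves the claim.

**Step 2: growth of sets.** Lemma A.3 with $\zeta=\tau^3$ gives, for unions $A,B$ of at most $J$ intervals with $J\ge\tau^3N$,
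$$
\frac{|A||B|}K-\frac{KJ}N\log\frac1\tau\le\mathbb P_N(A\times B)\le K|A||B|+\frac{KJ}N\log\frac1\tau.\tag{16}
$$
Call $A\subset(0,1)$ *coarse* if $|A|\ge\tau^2$ and $A$ is a union of at most $\tau^{0.2}N|A|$ intervals. A coarse set contains at least $(1-\tau^{0.2})N|A|$ of the $u_i$.

Suppose that $A$ is coarse and that $Z$ consists of at least $N|A|/10$ indices with $u_i\in A$. Let $B$ be the $\rho$-neighbourhood of $\{v_i:i\in Z\}\cap G$. Then
$$
|B|\ge\min\{\tau^{-0.44}|A|,\ \tau^{0.02}\},\quad\text{and }B\text{ is coarse}.\tag{17}
$$
Indeed, $B$ has at most $\tau^{0.45}N|B|$ components, and (16) for $A\times(B\cup G^c)$ gives
$$
|A|/10\le K|A|(|B|+2\tau^{0.02})+K\bigl(\tau^{0.2}|A|+\tau^{0.45}|B|+2\tau^3\bigr)\log(1/\tau).
$$
If $|B|\le\tau^{0.02}$, the term containing $\tau^{0.45}|B|$ must exceed $|A|/20$. This proves (17), which also holds with the coordinates exchanged.

**Step 3: a starting set.** We find a coarse set $A$, lying within $\rho$ of $\mathcal X$, such that $|A|\ge\eta/5$ and
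$$
Z=\{i:u_i\in A,\ P_i\ge0.8\}\ \text{ has at least }N|A|/10\text{ elements}.
$$
Let $A_0$ be the $\rho$-neighbourhood of $\mathcal X$. If $|A_0|\ge\tau^{0.8}$, then $A=A_0$ works, by Step 1.

Otherwise $A_0$ has at most $\tau^{1.25}N$ components. In each component take the convex hull of the points of $\mathcal X$, and let $A$ be the union of these hulls. Then $A\subset G\cap A_0$, $|A|\ge\eta/5$, and $A$ is coarse. Let $A^+$ be its $1/N$-neighbourhood.

Consider an isolated $i$ with $u_i\in A$, and a support point $(x_k,x_l)\in Q_i$ with $x_k\notin A^+$. An endpoint $x_{k'}\in\mathcal X$ of the hull containing $u_i$ lies between $u_i$ and $x_k$, at distance at least $1/N$ from $x_k$. By log-concavity, $b_{k'}(u_i)/b_k(u_i)$ is asymptotically no smaller than the ratio over a step of length $1/N$ from $u_i$. By the local limit theorem, that ratio is at least $e^{2\tau}-o(1)$. Thus $g_i(k',l)\ge(1+\tau)g_i(k,l)$, and
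$$
(1+\tau)P_ig_i(k,l)\le\mu_{k'}+\lambda_l\le\tau^{10}+W(k,l)=\tau^{10}+P_ig_i(k,l)+o(1).
$$
It follows that $P_ig_i(k,l)\le\tau^8$. If, in addition, $P_i<0.8$, then
$$
1=N\int P_ig_i\,d\widehat R\le0.8N\widehat R\bigl(Q_i\cap(A^+\times[0,1])\bigr)+\tau^8N\widehat R(Q_i)+o(1).
$$
Summing shows that the number of such $i$ is at most $0.8N|A^+|+\tau^8N+o(N)\le0.85N|A|$. Hence $Z$ has the required size.

**Step 4: the contradiction.** Form $B$ from $Z$ as in Step 2. By (17), $|B|\ge\tau^{0.6}$. Suppose that $x_l$ lies within $\rho$ of $B$. Then it lies within $2\rho$ of some $v_i\in G$ with $i\in Z$, and some $x_k\in\mathcal X$ lies within $\rho$ of $u_i$. By (15),
$$
\lambda_l\ge W(k,l)-\mu_k\ge0.8\times0.99-\tau^{10}\ge0.79 .
$$

At least $N|B|/10$ regular indices $j$ have $v_j\in B$. Each has a support point $(x_k,x_l)$ within $\rho$, and there
$$
\mu_k=W(k,l)-\lambda_l\le1.01+o(1)-0.79\le0.23 .
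$$
Apply (17) to these indices, with the coordinates exchanged. We obtain a set $A'$ with $|A'|\ge\tau^{0.16}$, every point of which lies within $\rho$ of $G$ and within $2\rho$ of some $x_k$ with $\mu_k\le0.23$. The second inequality in (14) gives, symmetrically, such a set $B'$ for the $\lambda_l$.

Both sets have at most $\tau^{0.45}N$ components, so (16) gives
$$
\mathbb P_N(A'\times B')\ge\tau^{0.32}/K-K\tau^{0.45}\log(1/\tau)>\tau^{0.85}.
$$
Thus $A'\times B'$ contains a regular pseudo-observation. For the corresponding $k$ and $l$, (15) gives $0.99^2\le W(k,l)\le\mu_k+\lambda_l\le0.46$, which is false. ∎

## Appendix E. Proof of Proposition 2.4

We may assume $\tau\le1$. Apply Lemma A.3 with $\zeta=\eta^{5/4}$ and $J=\lceil\zeta N\rceil$. For small $\eta$ we have $\Delta\le\eta/1000$. We work on the event of that lemma, on which we may also assume that $\max_i(|u_i-U_i|+|v_i-V_i|)=o(1)$. This event does not depend on $m$.

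Suppose that $\theta=m/N^2\ge\tau$ and $\|\widehat C_m-C\|<\eta/100$. By (3) and (4), $\widehat R(F\times E)$ and $\widehat R(E\times F)$ are at least $0.45\eta$. Lemma A.2, with $G=F$ and $\delta=1/4$, gives sets $\mathcal X,\mathcal Y\subset F$ of at least $\eta m/4$ grid points each, such that
$$
W(k,l)\le\frac{64000\sqrt\theta}{\tau\eta}\,e^{-\theta/(2500\eta)}\qquad(x_k\in\mathcal X,\ x_l\in\mathcal Y).\tag{18}
$$

Cut $F$ into $J$ equal pieces. Let $A$ and $B$ be the unions of the pieces that meet $\mathcal X$ and $\mathcal Y$, respectively. Since $m/N\to\infty$, both have length at least $\eta/5$. The sets of Lemma A.3 then satisfy $|A^*\cap F|\ge\eta/11$ and $|B^*\cap F|\ge\eta/11$. By (3),
$$
\mathbb P_N(A\times B)\ge\frac12\Bigl(\frac\eta{242}-\frac\eta{1000}\Bigr)-\frac\eta{1000}>0 .
$$
Hence some $(u_i,v_i)\in F^2$ lies within $\eta^{-1/4}/N$, in each coordinate, of a point $(x_k,x_l)\in\mathcal X\times\mathcal Y$.

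On $F$ we have $D(x\|u)\le5(x-u)^2$. For large $m$, the local limit theorem gives $b_k(x_k)\ge1/(2\sqrt m)$, the same bound for $b_l(x_l)$, and $\widehat f_i\le\sqrt m$ by Lemma A.1(b). The $i$th term of $W$ alone therefore gives
$$
W(k,l)\ge\tfrac14\sqrt\theta\,\exp(-10\theta/\sqrt\eta).
$$
Comparison with (18) yields
$$
\exp\Bigl\{\theta\Bigl(\frac1{2500\eta}-\frac{10}{\sqrt\eta}\Bigr)\Bigr\}\le\frac{256000}{\tau\eta}.
$$
If $\eta$ is small enough in terms of $\tau$, this fails for every $\theta\ge\tau$. ∎

## References

Baker, R., 2008. An order-statistics-based method for constructing multivariate distributions with fixed marginals. *J. Multivariate Anal.* 99, 2312–2327.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Dou, X., Kuriki, S., Lin, G.D., Richards, D., 2016. EM algorithms for estimating the Bernstein copula. *Comput. Statist. Data Anal.* 93, 228–245. arXiv:1301.2677.

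Echenique, F., Root, J., Sandomirskiy, F., 2024. Stable matching as transport. Preprint.

Gale, D., Shapley, L.S., 1962. College admissions and the stability of marriage. *Amer. Math. Monthly* 69, 9–15.

Guan, Z., 2016. Efficient and robust density estimation using Bernstein type polynomials. *J. Nonparametr. Stat.* 28, 250–271.

Hoffman, C., Holroyd, A.E., Peres, Y., 2006. A stable marriage of Poisson and Lebesgue. *Ann. Probab.* 34, 1241–1272.

Holroyd, A.E., Janson, S., Wästlund, J., 2022. Minimal matchings of point processes. *Probab. Theory Related Fields* 184, 571–611.

Janssen, P., Swanepoel, J., Veraverbeke, N., 2012. Large sample behavior of the Bernstein copula estimator. *J. Statist. Plann. Inference* 142, 1189–1197.

Lindsay, B.G., 1983. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Sancetta, A., Satchell, S., 2004. The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory* 20, 535–562.

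Segers, J., Sibuya, M., Tsukahara, H., 2017. The empirical beta copula. *J. Multivariate Anal.* 155, 35–51.

Wang, T., Guan, Z., 2019. Bernstein polynomial model for nonparametric multivariate density. *Statistics* 53, 321–338.

Wong, W.H., Shen, X., 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.
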